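# THE PRICE OF INFORMATION-SEEKING CURRICULA: TIGHT WORST-CASE SLOWDOWNS IN FINITE VERIFIER MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A KL-regularized task generator rewarded only for information gain is at least as informative as its reference at every belief. It can nevertheless learn more slowly. We determine by how much, for an exact Bayesian learner and an exactly optimized generator at fixed inverse temperature $\beta$. We take the worst case over finite binary-verifier models and references, with a uniform prior and independent label noise $\nu<1/2$. With an adaptive stopping time, the worst-case slowdown in matching the reference's expected entropy is $\log\beta+O_\nu(1)$. For the mean identification time averaged over targets, it is $\Theta_\nu(\log\beta)$. For a fixed target, it is $\Theta_\nu(\beta^2/\log^2\beta)$ when $\nu>0$ and exactly $2^\beta$ when $\nu=0$. In our logarithmic and polynomial examples, the same-belief information certificate is strictly positive throughout the delay. No refinement of that certificate can therefore imply uniformly faster learning. The matching upper bounds for noisy verifiers replace the exponential loss given by a time-uniform support floor.

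## 1 INTRODUCTION

An endogenous curriculum chooses tasks according to what its learner does not yet know. Anonymous (2026) models such a curriculum by KL-regularized control and proves two certificates for the generator. Every program keeps a positive share of its reference probability, and the generator gains information relative to a comparator *at the same belief*. That paper leaves open how complete learning runs compare, since the two runs visit different beliefs.

We ask how much slower the curriculum can be than its own reference. We study the pure-information objective with no optimization or estimation error. The generator then tilts the reference by $e^{\beta I}$, where $I$ is expected information gain (IG). Observations follow the channel of that paper's experiments: a deterministic verifier bit is flipped independently with probability $\nu$. We use a uniform prior and allow arbitrary finite verifiers and references.

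**Tight slowdowns.** Let $h$ be binary entropy and put $b=\beta(\log2-h(\nu))$. Table 1 lists the results.

Table 1: **Worst-case slowdown relative to reference sampling.** The first row assumes $b\ge1$. The $\Theta$-bounds assume $\beta\ge2$.

| Criterion | $0<\nu<1/2$ | $\nu=0$ |
|---|---|---|
| Expected stopping time to match entropy | in $[\log b-11,\ \log b+2]$ | same |
| Mean identification time, averaged over targets | $\Theta_\nu(\log\beta)$ | $\Theta(\log\beta)$ |
| Mean identification time, fixed target | $\Theta_\nu(\beta^2/\log^2\beta)$ | exactly $2^\beta$ |

**Consequences for the certificates.** The lower bounds show that a positive advantage in every round is compatible with slower identification of *every* target. The upper bounds improve the existing guarantee. With the time-uniform floor $e^{-b}$, Corollary J.2 of Anonymous (2026) loses a factor $e^b$ against its own bound for the reference. We remove the exponential dependence by coupling the two certificates: the floor is small only in rounds that gain much information.

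## 2 Related Work

**Information-based selection.** The score is the BALD criterion (Houlsby et al., 2011). Sampling in proportion to its exponential is the softmax acquisition rule studied empirically by Kirsch et al. (2023). Paninski (2005) compares information maximization favorably with i.i.d. sampling, asymptotically and in smooth parametric models. Li et al. (2026) prove consistency for curiosity-driven selection. We instead bound finite-time ratios uniformly over models. Komiyama (2022) exhibits a different gap between Bayesian and fixed-parameter performance, in best-arm identification.

**Greedy guarantees.** Information from conditionally independent observations is submodular (Krause & Guestrin, 2005). The argument of Nemhauser et al. (1978) then shows that $T$ curriculum rounds collect at least a fraction $1-e^{-T/n}$ of the information in $n$ reference rounds. This fraction never reaches one. Chen et al. (2015) and Li et al. (2020) compare greedy selection with the best adaptive policy, with overheads depending on the number of hypotheses. Golovin et al. (2010) show failures of IG when only an equivalence class is sought. Our comparator is passive, the whole hypothesis is sought, and our bounds do not depend on model size.

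**Borrowed tools.** The first construction realizes the decoy pattern of greedy set cover (Johnson, 1974) through superposition coding (Cover, 1972). Its analysis uses information-density bounds (Verdú & Han, 1994). The upper bounds use minorization splitting (Nummelin, 1978) and the square-root likelihood-ratio supermartingale of Anonymous (2026). Charging informative rounds to entropy and the remaining rounds to another resource also appears in Li et al. (2020).

## 3 Formal Model

### 3.1 Beliefs and Gibbs curricula

**Definition 3.1 (Finite Bayesian model).** A target $M$ takes one of $K\ge2$ values and has prior $w_0$. A finite program set carries a full-support reference $\rho$. Each use of a program $u$ returns a fresh observation $Y\sim p_M(\cdot\mid u)$ in a finite alphabet. The exact posterior after $t$ rounds is $w_t$, and the history is $\mathcal F_t$. At belief $w$, the score $I_w(u)$ is the mutual information between $M\sim w$ and $Y$. Logarithms are natural.

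**Definition 3.2 (Gibbs curriculum).** For $\beta\ge0$, the next program $U_{t+1}$ has law $\mu_t$, where
$$
\mu_t(u)=\frac{\rho(u)e^{\beta I_{w_t}(u)}}{Z_t},\qquad \mathcal D_t=\sum_u\mu_t(u)I_{w_t}(u),\tag{1}
$$
and $Z_t$ normalizes. Thus $\beta=0$ is reference sampling. We write $\mathbb E^\beta$ for expectation under the prior and $\mathbb E_i^\beta$ for expectation given $M=i$. Let $G_k(w)$ be the expected posterior entropy after $k$ reference rounds from $w$, and let $F_k(w)=H(w)-G_k(w)$.

This is an ideal curriculum in the sense of Anonymous (2026). Write each program as one token followed by `EOS` and pay only the terminal information reward. The soft Bellman fixed point then gives (1), with $\beta=\gamma\lambda_I/\alpha$ in that paper's notation. Its IG-ablated comparator is $\rho$.

### 3.2 Verifiers and slowdown

**Definition 3.3 (Verifier model).** The prior is uniform and $Y=V(u,M)\oplus\xi$. Here $V$ is deterministic and binary, and $\xi$ is a fresh $\mathrm{Bernoulli}(\nu)$ bit with $0\le\nu<1/2$. Any two hypotheses disagree on some program.

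Write $a*q=a+q-2aq$. A program accepted by posterior mass $a$ has score
$$
\psi(a)=h(\nu*a)-h(\nu).
$$
The function $\psi$ is concave and symmetric about $1/2$. On $[0,1/2]$ it increases strictly from $0$ to $\log2-h(\nu)$.

**Definition 3.4 (Slowdowns).** Let $\mathsf T_\beta(n)$ be the infimum of $\mathbb E^\beta\tau$ over finite, possibly randomized, stopping times with $\mathbb E^\beta H(w_\tau)\le G_n(w_0)$. Define the identification time and its reference mean by
$$
\tau_i=\min\{t:w_t(i)\ge0.9\},\qquad n_i=\mathbb E_i^0\tau_i .
$$
With suprema over all verifier models of noise $\nu$, and over $n\ge1$ or $i$ where they appear, set
$$
S_{\rm ent}=\sup\frac{\mathsf T_\beta(n)}n,\qquad
S_{\rm avg}=\sup\frac{\mathbb E^\beta\tau_M}{\mathbb E^0\tau_M},\qquad
S_{\rm tgt}=\sup\frac{\mathbb E_i^\beta\tau_i}{n_i}.
$$
The positive constants $c_\nu,C_\nu$ depend only on $\nu$.

## 4 CORE THEOREMS AND PROOF SKETCHES

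We first couple the two certificates, then treat entropy and identification in turn. Throughout, $\beta>0$. Section A contains the complete proofs.

### 4.1 Coverage is lost only when information is gained

**Lemma 4.1 (Coupled floor and gain).** *In every finite Bayesian model,*
$$
\mu_t\ge\rho/Z_t,\qquad \beta F_1(w_t)\le\log Z_t\le\beta\mathcal D_t,\tag{2}
$$
$$
\beta\,[\mathcal D_t-F_1(w_t)]=\mathrm{KL}(\mu_t\|\rho)+\mathrm{KL}(\rho\|\mu_t).\tag{3}
$$

These are standard Gibbs relations. Identity (3) is the zero-error case of the direct certificate in Anonymous (2026, Theorem 4.14 and Corollary E.2).

Define the concave function $\phi$ by $\phi(y)=y$ on $[0,1]$ and $\phi(y)=1+\log y$ on $[1,\infty)$.

**Theorem 4.2 (Entropy catch-up).** *In every finite Bayesian model, with any prior and likelihoods, and for every $n\ge1$,*
$$
\mathsf T_\beta(n)\le n\left[1+\phi\!\left(\beta F_n(w_0)/n\right)\right].
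$$
*In particular, $S_{\rm ent}\le\log b+2$ whenever $b\ge1$.*

*Proof idea.* A round supplies a reference sample with probability at least $e^{-\beta\mathcal D_t}$. It also pays $\mathcal D_t$ toward an information debt of at most $n\mathcal D_t$. A potential counting both resources falls by at least one per round in expectation. Full proof: Section A.2.

### 4.2 A logarithmic delay for every target

**Theorem 4.3 (Superposed blocks).** *Fix $0\le\nu<1/2$ and $\beta$ with $\log b>11$. There are a constant $c>0$ and verifier models indexed by $n$, with $\log K=O(n)$, such that the following hold as $n\to\infty$, uniformly in the target $i$.*

(i) *The reference satisfies $G_n(w_0)\to0$ and $n_i\le n+o(1)$.*

(ii) *With $\mathbb P_i^\beta$-probability tending to one, $w_t(i)\le e^{-cn}$ for all $t\le(\log b-11)n$.*

*Consequently $S_{\rm ent}\ge\log b-11$ and $S_{\rm avg}\ge\log b-11$.*

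*Proof idea.* The target has $R\approx b^{1/3}$ blocks, and block $j$ holds about $3j^2n/\beta$ nats. Typical reference programs superpose the blocks and resolve them all in $n$ rounds. When blocks $1,\dots,j$ remain, programs that test only block $j$ among them score slightly more, about $j^3/\beta$. The curriculum therefore resolves one block at a time and takes about $\sum_j3n/j\approx n\log b$ rounds. Full proof: Section A.3.

### 4.3 Identification times

The next lemma uses the reference's actual mean hitting times, so the resulting comparisons hold model by model. Put
$$
\Theta_t=\sum_{s<t}Z_s^{-1},\qquad \bar n(w)=\sum_iw(i)n_i,\qquad \operatorname{err}(w)=1-\max_iw(i).
$$

**Lemma 4.4 (Reference times as a resource).** *In a verifier model, for every target $i$ and every reachable belief $w$,*
$$
\mathbb E_i^\beta\Theta_{\tau_i}\le C_\nu n_i,\qquad
\operatorname{err}(w)H(w)\le C_\nu\,\bar n(w)F_1(w).\tag{4}
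$$
*If $\nu>0$, then also $\log K\le C_\nu n_i$.*

Full proof: Section A.4.

**Theorem 4.5 (Average over targets).** *For $0\le\nu<1/2$ and $\beta\ge2$,*
$$
\max\{1,\log b-11\}\le S_{\rm avg}\le C_\nu\log\beta .
$$

*Proof idea.* Rounds with $\beta\mathcal D_t<1$ are charged to $\Theta$. The others are charged to $\bar n\,\phi(\beta H/\bar n)$, which is jointly concave in $(H,\bar n)$. Full proof: Section A.5.

**Theorem 4.6 (Fixed target, noisy verifier).** *For $0<\nu<1/2$ and $\beta\ge2$,*
$$
c_\nu\frac{\beta^2}{\log^2\beta}\le S_{\rm tgt}\le C_\nu\frac{\beta^2}{\log^2\beta}.
$$

*Proof idea.* Suppose posterior mass $p$ disagrees with the target on a program. For small $p$, the score has order $p$, while the target's log posterior gains only order $p^2$. A score of order $(\log\beta)/\beta$ already suppresses the programs that would identify the target. A stack of layers renews this distraction for order $p^{-2}\log K$ rounds. Full proofs: Sections A.6 and A.7.

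**Proposition 4.7 (Fixed target, noiseless verifier).** *For $\nu=0$ and every $\beta>0$, $S_{\rm tgt}=2^\beta$.*

Full proof: Section A.8.

**Scope of the certificates.** The models of Theorems 4.3 and 4.6 contain a program that rejects every hypothesis. Their scores are therefore nonconstant unless the belief is a point mass. By (3), the certified advantage is strictly positive throughout both delays.

*Remark 4.8 (Implemented generators).* Suppose a generator uses only the history and independent randomness, and always samples from a law $\hat\mu_t\ge\lambda\mu_t$ for a fixed $\lambda>0$. Then all our upper bounds hold after multiplication by $1/\lambda$ (Section A.9). For example, a uniform score error $\delta$ gives $\lambda=e^{-2\beta\delta}$.

## 5 Limitations

The results concern exact posteriors, a fixed temperature, and the pure-information reward. The lower bounds use large hypothesis and program sets, and do not contradict the gains observed in the small study of Anonymous (2026). Theorem 4.2 requires a stopping time. The time $\tau_i$ refers to the unknown target and is an evaluation criterion, not a stopping rule for the learner. The fixed-target examples delay one designated target. We do not determine the leading constants in Theorems 4.5 and 4.6.

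## 6 Conclusion

A same-belief information advantage does not make a curriculum faster than its reference. Coupled with the Gibbs support floor, it does limit the loss. In uniform-prior verifier models, the worst loss is logarithmic in $\beta$ on average over targets. For a fixed target, it is nearly quadratic with noise and exponential without.

## A Complete Proofs

Write $x_t=\beta\mathcal D_t$, and let $P_a$ be the $\mathrm{Bernoulli}(a)$ mass function. In verifier models, $Z_t\le2^\beta$ and $2^{-\beta}\rho\le\mu_t\le2^\beta\rho$.

In the constructions, $\beta$ and $\nu$ stay fixed while $n\to\infty$, and "w.h.p." means with probability tending to one. We use the maximal Azuma inequality in the following form: a martingale with bounded increments moves by $o(n)$ over $O(n)$ steps, uniformly in time, w.h.p.

### A.1 Proof of Lemma 4.1 and two standard facts

Scores are nonnegative, so $\mu_t\ge\rho/Z_t$. From (1),
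$$
\mathrm{KL}(\mu_t\|\rho)=\beta\mathcal D_t-\log Z_t,\qquad
\mathrm{KL}(\rho\|\mu_t)=\log Z_t-\beta F_1(w_t).
$$
Nonnegativity gives (2), and addition gives (3). □

**Subadditivity.** Reference rounds are i.i.d. given $M$. Subadditivity of entropy therefore gives $F_k(w)\le kF_1(w)$.

**Marked rounds.** After drawing $U_{t+1}$, mark it with probability $e^{-\beta I_{w_t}(U_{t+1})}$. Given the past, the probability of drawing $u$ and marking it is $\rho(u)/Z_t$. Thus a mark has probability $1/Z_t\ge e^{-x_t}$, and the marked programs are i.i.d. from $\rho$. Adding the marks to the history does not change the posterior.

### A.2 Proof of Theorem 4.2

**Step 1: remaining reference information.** Let $k_t$ be the positive part of $n$ minus the number of marks so far. Put $X_t=F_{k_t}(w_t)$, and suppose $k_t\ge1$.

Given a mark, the next round is a reference round, so $G_{k_t-1}(w_{t+1})$ has conditional mean $G_{k_t}(w_t)$. Given no mark, $G_{k_t}(w_{t+1})$ has conditional mean at most $G_{k_t}(w_t)$, because conditioning reduces entropy. Since $\mathbb E[H(w_{t+1})\mid\mathcal F_t]=H(w_t)-\mathcal D_t$, we obtain
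$$
\bar X_t:=\mathbb E[X_{t+1}\mid\mathcal F_t]\ge X_t-\mathcal D_t .\tag{5}
$$

**Step 2: an information debt.** Set $\Delta_0=X_0$ and
$$
\Delta_{t+1}=\begin{cases}0,&\Delta_t\le\mathcal D_t,\\ X_{t+1}(\Delta_t-\mathcal D_t)/\bar X_t,&\Delta_t>\mathcal D_t.\end{cases}
$$
By induction, $0\le\Delta_t\le X_t$. Indeed, in the second case $X_t>0$, so $k_t\ge1$, and (5) gives $\bar X_t\ge\Delta_t-\mathcal D_t>0$. Moreover,
$$
\mathbb E[\Delta_{t+1}\mid\mathcal F_t]=(\Delta_t-\mathcal D_t)_+,\qquad
\Delta_t\le nF_1(w_t)\le n\mathcal D_t.\tag{6}
$$
Let $\tau=\min\{t:\Delta_t=0\}$.

**Step 3: the potential.** Define $\Psi_t=[n\phi(\beta\Delta_t/n)+k_t]\mathbf 1\{t<\tau\}$. On $\{t<\tau\}$ we have $k_t\ge1$. If $\Delta_t\le\mathcal D_t$, the potential drops to zero from at least one.

Otherwise use Jensen's inequality, (6), and the nonincreasing derivative $\phi'(y)=\min\{1,1/y\}$:
$$
\Psi_t-\mathbb E[\Psi_{t+1}\mid\mathcal F_t]
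\ge x_t\phi'(\beta\Delta_t/n)+Z_t^{-1}
\ge\min\{x_t,1\}+e^{-x_t}\ge1 .
$$
Hence $\mathbb E\tau\le\Psi_0\le n[1+\phi(\beta F_n(w_0)/n)]$.

**Step 4: the entropy target.** The debt is bounded and eventually zero. Summing (6) gives
$$
H(w_0)-\mathbb EH(w_\tau)=\mathbb E\sum_{t<\tau}\mathcal D_t\ge\Delta_0=F_n(w_0).
$$
So $\tau$ is admissible in Definition 3.4. In a verifier model $\beta F_n(w_0)/n\le b$, which gives the last assertion. □

### A.3 Proof of Theorem 4.3

**Step 1: the model.** Let $R$ be the largest integer with $R^3+R^2<b$. For $1\le k\le R$ and $0\le j\le R$, put
$$
s_{kj}=\begin{cases}(j^3+k^2)/\beta,&j\ge k,\\0,&j<k.\end{cases}
$$
Choose $a_{kj}\in[0,1/2)$ with $\psi(a_{kj})=s_{kj}$. For $j\ge1$, choose $q_{kj}\in[0,1/2)$ with $a_{k,j-1}*q_{kj}=a_{kj}$. Then $q_{kj}\le a_{kj}$, and $q_{kj}>0$ exactly when $j\ge k$. Set
$$
r_j=(1-2^{-j})\frac{j^3-(j-1)^3}{\beta},\qquad N_j=\lceil e^{nr_j}\rceil .
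$$

The target $M=(M_1,\dots,M_R)$ is uniform on $\prod_j[N_j]$. The reference draws a *type* $k\in[R]$ with probability $\eta_k\propto2^{-k}$. It then draws tables $f_j:[N_j]\to\{0,1\}$ with independent $\mathrm{Bernoulli}(q_{kj})$ entries. The program and verifier are
$$
u=(k,f_1,\dots,f_R),\qquad V(u,M)=\bigoplus_jf_j(M_j).
$$
Type-1 programs separate all hypotheses.

Permuting labels within blocks preserves the model and acts transitively on hypotheses. The law of $(w_t(M))_t$ is therefore the same for every fixed target, so we may work under the prior.

**Step 2: the reference finishes in $n$ rounds.** Since $\sum_{k\le j}\eta_k\ge1-2^{-j}$ and $s_{jj}>(j^3-(j-1)^3)/\beta$,
$$
\bar r_j:=\sum_k\eta_k(s_{kj}-s_{k,j-1})>r_j .
$$
Decode the blocks in decreasing order. By a union bound, it suffices to decode block $j$ when the true higher blocks are supplied.

In a type-$k$ round, $Y'=Y\oplus\bigoplus_{l>j}f_l(M_l)$ equals $f_j(M_j)$ plus independent $\mathrm{Bernoulli}(\nu*a_{k,j-1})$ noise. Give a candidate $z\in[N_j]$ the sum over $t$ rounds of
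$$
\log\frac{P_{\nu*a_{k,j-1}}(Y'\oplus f_j(z))}{P_{\nu*a_{kj}}(Y')}.
$$
For $z=M_j$, the terms are bounded and i.i.d. with mean $\bar r_j$. For $z\ne M_j$, the exponential of the sum has mean one, since $f_j(z)$ is independent of $Y'$ given the type.

Use the threshold $t(r_j+\bar r_j)/2$. Hoeffding's inequality controls the true candidate. Markov's inequality and a union bound control the others. The Bayes error therefore satisfies $P_e(t)=O(e^{-c_1t})$ for $t\ge n$, with $c_1>0$.

Fano's inequality gives $G_n(w_0)\to0$. Also
$$
\mathbb P^0(\tau_M>t)\le10\,\mathbb E^0[1-w_t(M)]=10\,\mathbb E^0\Big[1-\sum_iw_t(i)^2\Big]\le20P_e(t).
$$
Summing over $t\ge n$ proves (i).

**Step 3: blocks are almost always diffuse or resolved.** Now run the curriculum for $T=\lfloor(\log b-11)n\rfloor$ rounds. Let $\varepsilon=n^{-1/4}$, and let $w_t^j$ be the posterior of $M_j$. Call block $j$ *diffuse* if its largest atom is at most $\varepsilon$, *resolved* if that atom is at least $1-\varepsilon$, and *intermediate* otherwise.

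The process $\sum_zw_t^j(z)^2$ lies in $[0,1]$ and has drift $\sum_z\operatorname{Var}(w_{t+1}^j(z)\mid\mathcal F_t)$. Suppose the block is intermediate, with largest atom $z$ of mass $v$. Under the current belief, put
$$
\Gamma(u)=\mathbb P(Y=1\mid M_j=z,u)-\mathbb P(Y=1\mid M_j\ne z,u).
$$
The covariance of $\mathbf 1\{M_j=z\}$ and $Y$ given $u$ is $v(1-v)\Gamma(u)$. As $Y$ is binary, the variance of $w_{t+1}^j(z)$ given $u$ is at least $4v^2(1-v)^2\Gamma(u)^2$.

Under the type-$j$ reference law,
$$
\mathbb E[\Gamma\mid f_j(z)=1]-\mathbb E[\Gamma\mid f_j(z)=0]=(1-2\nu)\prod_{l>j}(1-2q_{jl})=:\chi_j>0 .
$$
Hence $\mathbb E\Gamma^2\ge q_{jj}(1-q_{jj})\chi_j^2$. Since $\mu_t\ge2^{-\beta}\rho$, the drift is $\Omega(\varepsilon^2)$. The expected number of intermediate times is thus $O(\sqrt n)$.

Let $\sigma_j$ be the first time block $j$ is resolved. From then on, the mass outside the atom that was largest at $\sigma_j$ is a nonnegative martingale starting at or below $\varepsilon$. With probability at least $1-2\varepsilon$ it never reaches $1/2$, so the block never becomes diffuse again.

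Put $O_t=\{j:t<\sigma_j\}$. Call $t$ *regular* if the blocks in $O_t$ are diffuse and the others are resolved. W.h.p., all but $o(n)$ times $t<T$ are regular.

**Step 4: the curriculum at regular times.** Let $a(u)$ be the posterior mass accepting $u$. Replacing each resolved block by its largest atom shows that $|1-2a(u)|$ is within $2R\varepsilon$ of $|B(u)|$, where
$$
B(u)=\mathbb E_{M\sim w_t}\prod_{j\in O_t}(-1)^{f_j(M_j)} .
$$
Under the type-$k$ reference law, $B$ has mean $\prod_{j\in O_t}(1-2q_{kj})$. Two hypotheses that differ in every block of $O_t$ contribute independent signs. Two independent posterior draws agree in some such block with probability at most $R\varepsilon$. Therefore $\operatorname{Var}B\le R\varepsilon$.

Let $\bar q_k$ be the $*$-product of $q_{kj}$ over $j\in O_t$. By Chebyshev's inequality and uniform continuity of $\psi$, the type-$k$ score differs from $\psi(\bar q_k)$ by $o(1)$ in probability, uniformly over regular beliefs. Scores are bounded. So $\mu_t$ is uniformly within $o(1)$ in total variation of the following law $\tilde\mu_t$: choose type $k$ with probability proportional to $\eta_ke^{\beta\psi(\bar q_k)}$, then draw the tables as the reference does.

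Let $l=\max O_t$. Then $\psi(\bar q_l)=s_{ll}$, while $\psi(\bar q_k)\le s_{kl}$ for $k<l$. For $l\ge2$, it follows that
$$
\tilde\mu_t(\text{type}<l)\le\sum_{k<l}2^{l-k}e^{k^2-l^2}\le\sum_{m\ge1}(2e^{-l-1})^m\le e^{-l}.\tag{7}
$$

**Step 5: each block needs many relevant programs.** Let $A_j(t)$ count programs of type at most $j$ among the first $t$, and put $\ell_j=r_j/s_{jj}$. We claim that w.h.p., for all $j$ and $t\le T$,
$$
\log w_t^j(M_j)\le s_{jj}\,[A_j(t)-\ell_jn]+o(n).\tag{8}
$$

Fix $j$. For a type-$k$ program, define an auxiliary kernel that does not depend on $m_j$:
$$
p'_m(y\mid u)=P_{\nu*q_{kj}}\Big(y\oplus\bigoplus_{l\ne j}f_l(m_l)\Big).
$$
It is positive wherever $p_m$ is. Let $J_t=\sum_{s\le t}\log[p_M(Y_s\mid U_s)/p'_M(Y_s\mid U_s)]$. Summing over histories of positive probability gives
$$
\mathbb E[w_t^j(M_j)e^{-J_t}]\le\frac1K\sum_m\sum_{\text{histories}}w_t^j(m_j)\prod_{s\le t}\mu_{s-1}(u_s)p'_m(y_s\mid u_s)\le\frac1{N_j}.
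$$
The last step sums first over $m_j$ and then over histories. Markov's inequality and a union bound show that w.h.p. $w_t^j(M_j)\le n^2e^{J_t}/N_j$ for all $t\le T$.

The increments of $J_t$ are bounded independently of $n$. Condition on the history and on $M$; the next program still has law $\mu_t$. Under $\tilde\mu_t$, given type $k$, the bit $f_j(M_j)$ is $\mathrm{Bernoulli}(q_{kj})$, so the mean increment is
$$
\psi(q_{kj})\le s_{jj}\mathbf 1\{k\le j\}.
$$
Thus $J_t-s_{jj}A_j(t)$ has drift at most $o(1)$ at regular times. Step 3 and Azuma's inequality give (8).

**Step 6: counting rounds.** Let $L_l$ count times $t<T$ with $\max O_t=l$, and let $t_j=\min\{\sigma_j,T\}$. Before $t_j$ we have $\max O_t\ge j$. By (7) and Azuma's inequality, w.h.p.
$$
A_j(t_j)\le L_j+\sum_{l>j}e^{-l}L_l+o(n).
$$
The weights $y_j=1-je^{-j}\in(0,1)$ satisfy $y_l+e^{-l}\sum_{j<l}y_j\le1$. Hence
$$
\sum_jy_jA_j(t_j)\le T+o(n).\tag{9}
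$$

On the other hand,
$$
\frac3j-\frac6{j(j+1)}\le\frac{3j^2-3j+1}{j^3+j^2}\le\frac3j,
$$
so $y_j\ell_j\ge\frac3j-\frac6{j(j+1)}-\frac{3\cdot2^{-j}}j-3e^{-j}$. Maximality of $R$ gives $b\le2(R+1)^3$. Therefore
$$
\sum_jy_j\ell_j\ge3\log(R+1)-6-3\log2-\frac3{e-1}>\log b-10.6 .
$$
Comparing with (9), w.h.p. some $j$ has $A_j(t_j)\le(\ell_j-\frac1{5R})n$. By (8), this block has $w_t^j(M_j)\le e^{-cn}$ for all $t\le t_j$, with a fixed $c>0$.

At each finite $\sigma_j$, the largest atom equals $M_j$ with conditional probability at least $1-\varepsilon$. So w.h.p. the block just found has $\sigma_j>T$. Since $w_t(M)\le w_t^j(M_j)$, part (ii) follows.

**Step 7: slowdown ratios.** Parts (i) and (ii) give the bound on $S_{\rm avg}$. For any stopping time admissible for $\mathsf T_\beta(n)$,
$$
G_n(w_0)\ge\mathbb EH(w_\tau)=\mathbb E[-\log w_\tau(M)]\ge cn\,[\mathbb P(\tau\le T)-o(1)].
$$
Thus $\mathbb P(\tau\le T)\to0$ uniformly over such times, and $\mathsf T_\beta(n)\ge(1-o(1))T$. □

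### A.4 Proof of Lemma 4.4

**Step 1: noise constants.** Suppose $\nu>0$. Put
$$
\theta=(1-2\nu)^2,\quad g=1-2\sqrt{\nu(1-\nu)},\quad d(a)=\mathrm{KL}(P_\nu\|P_{\nu*a}),\quad d_1=d(1).
$$
The function $d$ is increasing, and
$$
2\theta a^2\le d(a)\le\frac{\theta a^2}{\nu(1-\nu)},\qquad
2\theta a(1-a)\le\psi(a)\le d_1a.\tag{10}
$$
The first pair follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$. The second follows from $\psi(a)=(1-a)d(a)+a\,d(1-a)$, concavity, and $\psi'(0)=d_1$.

**Step 2: a tail bound.** Fix the target $i$. Let $\delta_{ij}=\rho\{u:V(u,i)\ne V(u,j)\}>0$ and $\Lambda_j(t)=w_t(j)/w_t(i)$. By the floor in (2),
$$
\mathbb E_i^\beta\big[\sqrt{\Lambda_j(t+1)/\Lambda_j(t)}\mid\mathcal F_t\big]\le1-g\delta_{ij}/Z_t .
$$
Hence $\sqrt{\Lambda_j(t)}\,e^{g\delta_{ij}\Theta_t}$ is a supermartingale starting at one.

For $s>0$, let $\sigma$ be the first time with $\Theta_\sigma\ge s$. This time is bounded, and $\Theta_\sigma<s+1$. If $\Theta_{\tau_i}\ge s+1$, then $\tau_i>\sigma$, so $\sum_{j\ne i}\sqrt{\Lambda_j(\sigma)}>1/3$. Optional stopping and Markov's inequality give
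$$
\mathbb P_i^\beta(\Theta_{\tau_i}\ge s+1)\le3\sum_{j\ne i}e^{-g\delta_{ij}s}.\tag{11}
$$
This also holds at $\beta=0$, where $\Theta_t=t$. In particular, $n_i<\infty$.

**Step 3: what the reference mean implies.** Under reference sampling, $\log\Lambda_j$ is a random walk with bounded steps of mean $-d_1\delta_{ij}$. Wald's identity and Jensen's inequality yield
$$
\sum_{j\ne i}e^{-d_1\delta_{ij}n_i}\le\mathbb E_i^0\sum_{j\ne i}\Lambda_j(\tau_i)\le\frac19.\tag{12}
$$
Since $\delta_{ij}\le1$, this gives $\log K\le d_1n_i$.

For $s=zd_1n_i/g$ with $z\ge1$, the right side of (11) is at most $3\cdot9^{-z}$. Integration gives $\mathbb E_i^\beta\Theta_{\tau_i}\le1+2d_1n_i/g$. As $n_i\ge1$, the first part of (4) follows.

**Step 4: reference information.** Let $v$ be $w$ conditioned on $M\ne i$. Jensen's inequality and (12) give
$$
d_1n_i\sum_jv(j)\delta_{ij}\ge H(v)+\log9\ge H(w),
$$
because $H(w)\le\log2+H(v)$. Let $a(u)$ be the mass accepting $u$. By (10),
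$$
F_1(w)\ge2\theta\,\mathbb E_\rho[a(1-a)]=\theta\sum_{i,j}w(i)w(j)\delta_{ij}
\ge\frac\theta{d_1}\operatorname{err}(w)H(w)\sum_i\frac{w(i)}{n_i}.
$$
The last sum is at least $1/\bar n(w)$, which proves the second part of (4).

**Step 5: the noiseless case.** Here $\tau_i$ is the time at which every rival has been excluded. The marked programs alone need $n_i$ draws on average to do this. The expected number of marks up to $\tau_i$ is $\mathbb E_i^\beta\Theta_{\tau_i}$. Therefore
$$
\mathbb E_i^\beta\Theta_{\tau_i}\le n_i.\tag{13}
$$

A reachable belief $w$ is uniform on its support, so further observations never increase its entropy. By Markov's inequality, $k=\lfloor2\bar n(w)\rfloor$ reference rounds identify $M\sim w$ with probability at least $1/2$. Hence $H(w)/2\le F_k(w)\le2\bar n(w)F_1(w)$. □

### A.5 Proof of Theorem 4.5

A model with one program has ratio one. Together with Theorem 4.3, this gives the lower bound.

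For the upper bound, let $C\ge1$ be the constant in (4). Define
$$
\Phi(w)=\bar n(w)\,\phi\big(\beta H(w)/\bar n(w)\big).
$$
As the perspective of a concave function, this expression is jointly concave in $(H,\bar n)$. Under the prior, $\bar n(w_t)$ is a martingale and $H(w_t)$ has drift $-\mathcal D_t$. For $H(w_t)>0$, Jensen's inequality, (2), and (4) give
$$
\Phi(w_t)-\mathbb E[\Phi(w_{t+1})\mid\mathcal F_t]
\ge\min\Big\{x_t,\frac{\bar n(w_t)\mathcal D_t}{H(w_t)}\Big\}
\ge\frac{\operatorname{err}(w_t)}C\,\mathbf 1\{x_t\ge1\}.
$$
The outer inequality is trivial when $H(w_t)=0$.

Next, $\mathbb P(\tau_M>t\mid\mathcal F_t)\le10\operatorname{err}(w_t)$. This is immediate if $\operatorname{err}(w_t)>0.1$. Otherwise the most likely hypothesis $j$ has $\tau_j\le t$, so $\tau_M>t$ forces $M\ne j$.

A round with $x_t<1$ has $Z_t\le e$. Splitting the rounds at $x_t=1$ gives
$$
\mathbb E^\beta\tau_M\le e\,\mathbb E^\beta\Theta_{\tau_M}+10C\,\Phi(w_0)
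\le\bar n(w_0)\Big[eC+10C\,\phi\Big(\frac{\beta\log K}{\bar n(w_0)}\Big)\Big].
$$
Applying (4) at $w_0$ yields $\log K\le2C\bar n(w_0)$. Since $\bar n(w_0)=\mathbb E^0\tau_M$, the theorem follows. □

### A.6 Proof of Theorem 4.6: upper bound

Fix $i$, and let $a$ be the posterior mass that disagrees with $i$ on a program $u$. Given $u$, the mean increment of $\log w_t(i)$ is $d(a)$. By (10), this is at least $2\theta I_{w_t}(u)^2/d_1^2$. Average over $u$, apply Jensen's inequality, and telescope up to $\tau_i\wedge t$. Letting $t\to\infty$ gives
$$
\mathbb E_i^\beta\sum_{t<\tau_i}\mathcal D_t^2\le\frac{d_1^2}{2\theta}\log K .
$$

Considering $x_t\ge\log\beta$ and $x_t<\log\beta$ separately shows that every round satisfies
$$
Z_t^{-1}+\mathcal D_t^2\ge e^{-x_t}+\frac{x_t^2}{\beta^2}\ge\frac{\log^2\beta}{\beta^2}.
$$
Sum over $t<\tau_i$ and apply Lemma 4.4. □

### A.7 Proof of Theorem 4.6: lower bound

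Since $S_{\rm tgt}\ge1$, it suffices to treat $\beta$ above a threshold depending on $\nu$.

**Step 1: the model.** Set
$$
p=\frac{24\log\beta}{\theta\beta},\quad R=\lceil\beta^2\rceil,\quad
\kappa=\log\frac{1-\nu}\nu,\quad \epsilon_0=\frac14\min\Big\{1,\frac1{d_1}\Big\},
$$
$$
Q=R+R/d_1+1,\qquad B=2+\kappa(2+1/d_1).
$$
Then $(B-1)R\ge\kappa Q+1$. For large $\beta$, we have $p\le1/2$, $d(p)\ge1/R$, and $2R^3/\beta^8<\epsilon_0$.

Partition the hypotheses into layers. Layer $l\le R$ has $\lceil e^{(BR-l)n}\rceil$ elements. Layer $R+1$ contains only the target $\star$. For large $n$, $\log K\le BRn$.

A program of type $k\le R$ accepts all layers below $k$ and rejects all layers above $k$. Within layer $k$ it accepts a subset. The reference chooses each such type with probability $1/(2R)$ and includes each element of layer $k$ in the subset independently with probability $p$. The remaining mass $1/2$ goes to one program, of type $R+1$, which rejects only $\star$.

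Every rival has $\delta_{\star j}\ge1/2$. Inequality (11) at $\beta=0$ therefore gives $n_\star\le C_\nu\log K$.

**Step 2: layer weights.** Run the curriculum under target $\star$, so the observations are i.i.d. $\mathrm{Bernoulli}(\nu)$. Let
$$
T=\lfloor Rn/(4d(p))\rfloor\le R^2n/4 .
$$
Write $c_k(t)$ for the number of type-$k$ programs among the first $t$. Write $\omega_t(\le k)$ and $\omega_t(\ge k)$ for the posterior masses of the indicated layers. Let $W_l(t)$ be the mass of layer $l$ divided by $w_t(\star)$.

Let $\zeta$ be the first time at which $t=T$, or $\omega_t(\ge R)\ge1/n$, or $c_k(t)\ge Qn$ for some $k\le R$.

Only type $l$ changes the conditional posterior within layer $l$, and each use multiplies an atom by at most $e^\kappa$. Before $\zeta$, these atoms are at most $e^{\kappa Qn-(B-1)Rn}\le e^{-n}$ for every $l\le R$.

Under the type-$l$ reference law, the accepted conditional mass of layer $l$ thus has mean $p$ and variance at most $e^{-n}$. Call the program *typical* if this mass is within $e^{-n/4}$ of $p$; the type-$(R+1)$ program also counts as typical. Chebyshev's inequality and $\mu_t\le2^\beta\rho$ show that w.h.p. all of the first $\zeta$ programs are typical.

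A program accepting conditional mass $a$ of layer $l$ changes $\log W_l$ by $\log[P_{\nu*a}(Y)/P_\nu(Y)]$. This increment is bounded and has mean $-d(a)$. So w.h.p., uniformly over $t\le\zeta$ and $l\le R$,
$$
\log W_l(t)=(BR-l)n-d(p)c_l(t)-d_1\sum_{k>l}c_k(t)+o(n).\tag{14}
$$

**Step 3: low-score types are suppressed.** Fix $t<\zeta$, and let $l<R$ be the least index with $\omega_t(\le l)\ge1/2$. Then also $\omega_t(\ge l)\ge1/2$. A typical type-$l$ program accepts mass at least $p/2-o(1)$ and rejects mass at least $(1-p)/2-o(1)$. Its score is at least $\psi(p/3)\ge\theta p/3$. These programs have reference mass at least $1/(4R)$, so
$$
Z_t\ge\beta^8/(4R).
$$

Call type $k$ *idle* if $\omega_t(\le k)<1/n$ or $\omega_t(\ge k)<1/n$. Its programs have score at most $\psi(1/n)=o(1)$. Idle types therefore have total probability at most $2/Z_t\le8R/\beta^8$. By the choice of $\beta$ and Azuma's inequality, w.h.p. at most $\epsilon_0n$ of the first $\zeta$ draws are idle. We work on this event and on (14).

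**Step 4: no count reaches $Qn$.** Type $R$ is idle before $\zeta$, so $c_R(\zeta)\le\epsilon_0n$. For $l<k<R$ in the second inequality below, and any $k<R$ in the first, (14) and $d(p)\le d_1$ give
$$
\log\frac{W_k}{W_{k+1}}\le n-d(p)c_k+o(n),\qquad
\log\frac{W_l}{W_{k+1}}\le Rn-d_1c_k+o(n).
$$
Once $c_k\ge(Q-1)n$, both bounds are $-\Omega(n)$, so type $k$ is idle. Hence $c_k(\zeta)\le(Q-1+\epsilon_0)n+1<Qn$.

**Step 5: every layer takes time.** Suppose $\omega_\zeta(\ge R)\ge1/n$. For $2\le k\le R$, let $t_k\le\zeta$ be the first time with $\omega_{t_k}(\ge k)\ge1/n$.

Before $t_k$, all types at least $k$ are idle, so they have been drawn at most $\epsilon_0n$ times in total. At $t_k$, equation (14) and $W_{R+1}=1$ give
$$
\log W_{k-1}\ge(BR-k+1)n-d(p)c_{k-1}-\frac n4-o(n),
$$
$$
\log\sum_{l\ge k}W_l\le(BR-k)n+o(n).
$$
The definition of $t_k$ implies $W_{k-1}\le n\sum_{l\ge k}W_l$. Therefore $c_{k-1}(t_k)\ge(\frac34-o(1))n/d(p)$. Summing over $k$ yields
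$$
\zeta\ge(R-1)\big(\tfrac34-o(1)\big)\frac n{d(p)}>T,
$$
which is impossible.

Thus w.h.p. $\zeta=T$ and $w_t(\star)<1/n$ for all $t\le T$. By (10), for large $n$,
$$
\mathbb E_\star^\beta\tau_\star\ge(1-o(1))T\ge c_\nu\frac{\beta^2}{\log^2\beta}\log K .
$$
Dividing by $n_\star\le C_\nu\log K$ completes the proof. □

### A.8 Proof of Proposition 4.7

The upper bound follows from (13) and $Z_t\le2^\beta$.

For the lower bound, take the hypothesis set $\{\star\}\cup\{0,1\}^r$. One program, of reference mass $\eta\in(0,1)$, accepts only $\star$. The remaining mass is uniform on $r$ coordinate programs. Each returns the corresponding bit of a string and returns zero on $\star$.

Under target $\star$, only the first program excludes the all-zero string. So $\tau_\star$ is the time of its first use, and $n_\star=1/\eta$.

After $t$ rounds without that program, the posterior is uniform on $\star$ together with a subcube of dimension at least $r-t$. For fixed $t$ and $r\to\infty$, the first program's score tends to zero, and each unused coordinate's score tends to $\log2$. The probability of selecting the first program therefore tends to $\eta/[\eta+(1-\eta)2^\beta]$. Fatou's lemma applied to the tail sum gives
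$$
\liminf_{r\to\infty}\frac{\mathbb E_\star^\beta\tau_\star}{n_\star}\ge\eta+(1-\eta)2^\beta .
$$
Let $\eta\downarrow0$. □

### A.9 Proof of Remark 4.8

Keep $Z_t$ and $\mathcal D_t$ as defined by (1) at the current belief. Mark a sampled $u$ with probability $\lambda\rho(u)/(Z_t\hat\mu_t(u))$. Marks now occur with probability $\lambda/Z_t$, and marked programs still have law $\rho$. Section A.4 then applies with $\lambda\Theta$ in place of $\Theta$.

Scores and divergences are nonnegative. The actual information gain is therefore at least $\lambda\mathcal D_t$, and the drift of $\log w_t(i)$ is at least $\lambda$ times its Gibbs value. Use the actual gain in the debt recursion of Section A.2; the bound $\Delta_t\le n\mathcal D_t$ is unchanged. Each per-round progress bound in Sections A.2, A.5, A.6, and A.8 now holds with an extra factor $\lambda$. The resulting time bounds are multiplied by $1/\lambda$. □
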